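# On the smoothness needed for detecting *weak* changes in the mean of nonparametric CHARN models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a CHARN($p$) model, $p\ge2$, whose intercept is constant on finitely many given segments with lengths of order $n$. The autoregression and volatility functions are bounded and $s$-Hölder, and the volatility is bounded away from zero. We ask when the vector of intercepts $\gamma_0$ can be distinguished from $\gamma_0+M\beta/\sqrt n$, for large $M$, uniformly in these functions. For Gaussian noise, the answer depends on the least degree $j$ of a polynomial sending the components of $\gamma_0$ to those of $\beta$. If $1\le j<\infty$, detection is impossible below, and possible above, the smoothness
$$s_m=\frac{p(p-1)}{4p+2(m-1)(p-1)},$$
where $m=j$ for unit volatility and $m=\lceil j/2\rceil$ for unknown volatility. For an unknown smooth positive noise density, a non-constant $\beta$ is detectable if $s\ge(p-1)/4$, or if no such polynomial exists.

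**Running headline.** Limits of weak change detection

## 1 Introduction

This paper is concerned with the limits of *weak* change detection in conditional heteroscedastic autoregressive nonlinear (CHARN) models. A change is weak when its size is of order $n^{-1/2}$. It may be superimposed on large changes that are already known, so that the series is not stationary even under the null hypothesis.

Ngatchou-Wandji and Ltaifa (2021) formulate this problem as a test of $\gamma=\gamma_0$ against $\gamma=\gamma_0+\beta/\sqrt n$, where $\gamma$ lists the intercepts on consecutive segments. They prove local asymptotic normality and obtain an optimal test with non-trivial power in every direction $\beta\neq0$. Their autoregression and volatility functions are known or parametric. They point to the possibility of a non-constant $\gamma_0$ as a main advantage of their approach. Salman, Ngatchou-Wandji and Khraibani (2024) develop this likelihood theory further, and Francq, Trapani and Zakoïan (2025) test for breaks with only the conditional mean parametrized. Mohr and Selk (2020) allow a nonparametric mean, but their aim is to date a break.

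When the dynamics are nonparametric, the model is partially linear in the sense of Robinson (1988). The segment plays the role of a treatment and the $p$ lags that of covariates. For related treatment-effect functionals with independent data, the critical smoothness for the rate $n^{-1/2}$ is $p/4$ (Robins et al., 2008, 2009; Newey and Robins, 2018; McClean et al., 2024). The lower bounds in that theory perturb the regression function and the propensity score at will. This cannot be done here, because the dynamics determine the law of the covariates in every segment. We know of no earlier lower bound showing how much smoothness the weak change problem requires.

We find that it has a whole sequence of critical values, all smaller than $p/4$. With Gaussian noise, given segments and bounded Hölder dynamics, the value that applies to $\beta$ is determined by the degree of $\beta$ as a polynomial in $\gamma_0$. An unknown volatility halves this degree, rounding up. Below the critical value no test asymptotically beats a coin toss, even against changes larger than $n^{-1/2}$ by a power of $n$. Above it we construct a test that detects weak changes.

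Several of our tools are borrowed. Mixtures of small bumps are used as in Birgé and Massart (1995) and Robins et al. (2009). Our statistics are pairwise differences (Honoré and Powell, 2005). Their bias is handled as in Giné and Nickl (2008), with a hyperbolic truncation related to that of Robins et al. (2008). We use an undersmoothed estimator from a separate sample (Newey and Robins, 2018) and the generalized jackknife (Schucany, Gray and Owen, 1971). The cancellation in our last test is a form of higher-order orthogonality (Mackey, Syrgkanis and Zadik, 2018; Bonhomme et al., 2026).

Section 2 gives the notation, the models and the assumptions. Section 3 states the results, Section 4 illustrates them, and Section 5 contains the proofs.

## 2 Testing nonparametric CHARN models

### 2.1 The notation

Throughout, $p\ge2$, $d=p-1$, $s>0$ and $r=\lceil s\rceil$. The norm $\|u\|_{C^s}$ is the sum of the supremum norms of the derivatives of $u$ of order less than $r$ and of the $(s-r+1)$-Hölder constants of those of order $r-1$.

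For $z\in\mathbb R^p$, put $z^+=(z_1,\dots,z_d)$ and $z^-=(z_2,\dots,z_p)$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mathbb R^p)$, $\phi$ for the standard Gaussian density, and $H_l=(-1)^l\phi^{(l)}/\phi$ for the Hermite polynomials. We fix a smooth $\psi\ge0$, supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}\psi^2(x-l)=1$. Positive constants $c,C$ depend neither on $n$ nor on the member of the class under study.

### 2.2 The models and the assumptions

We observe $Z_0,X_1,\dots,X_n$, where $Z_t=(X_t,\dots,X_{t-p+1})$ and
$$X_t=T(Z_{t-1})+\gamma^\top\omega(t)+V(Z_{t-1})\varepsilon_t. \tag{1}$$
The $\varepsilon_t$ are iid with density $f$. The vector $Z_0$ is independent of them and has an arbitrary law. The components of $\omega(t)\in\{0,1\}^{k+1}$ are the indicators of $k+1$ given consecutive segments partitioning $\{1,\dots,n\}$. For a fixed $A>1$ we assume:

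- $(A_1)$: $k$ is fixed and each segment has length at least $n/A$.
- $(A_2)$: $\|T\|_{C^s}\le A$, $\|V\|_{C^s}\le A$ and $V\ge1/A$.
- $(A_3)$: $f$ has mean 0 and variance 1, $f(x)\ge A^{-1}e^{-Ax^2}$, and $|f^{(l)}(x)|\le A(1+|x|)^{-l-1}$ for $0\le l\le r+1$.

We take $A$ large enough for $\phi$ to satisfy $(A_3)$. Let $\mathcal M$ be the class of all these models. Let $\mathcal G_2\subset\mathcal M$ be the subclass with $f=\phi$, and $\mathcal G_1\subset\mathcal G_2$ the subclass with also $V\equiv1$. Thus $\mathcal G_\nu$ has $\nu$ unknown functions.

### 2.3 Detectable changes and their degree

Fix $\gamma_0,\beta\in\mathbb R^{k+1}$. For a class $\mathcal C$ and $\delta>0$, define
$$\mathcal R_n(\delta,\mathcal C)=\inf_\varphi\Big\{\sup_{\mathcal C}\mathbb E_{\gamma_0}\varphi+\sup_{\mathcal C}\mathbb E_{\gamma_0+\delta\beta}(1-\varphi)\Big\},$$
where $\varphi$ ranges over all tests. We call $\beta$ *detectable* in $\mathcal C$ if
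$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathcal R_n(M/\sqrt n,\mathcal C)=0.$$
We call it *undetectable* if $\mathcal R_n(M/\sqrt n,\mathcal C)\to1$ for every $M$.

The *degree* $\deg\beta$ is the least degree of a polynomial $P$ with $P(\gamma_{0i})=\beta_i$ for all $i$. We put $\deg\beta=\infty$ if there is none. This happens exactly when $\gamma_{0i}=\gamma_{0i'}$ and $\beta_i\ne\beta_{i'}$ for some $i,i'$. A constant $\beta$ can be absorbed into $T$ and is undetectable.

Finally, for $m\ge1$, define $s_m$ by
$$s_m\Big(\frac2{p-1}+\frac{m-1}p\Big)=\frac12. \tag{2}$$
The sequence $(s_m)$ decreases from $s_1=(p-1)/4$ to $0$.

## 3 The theoretical results

### 3.1 A lower bound

**Theorem 1.** *Let $\nu\in\{1,2\}$, $1\le j=\deg\beta<\infty$ and $m=\lceil j/\nu\rceil$. If $s<s_m$, there is $\eta>0$ such that*
$$\inf_{0<\delta\le n^{\eta-1/2}}\mathcal R_n(\delta,\mathcal G_\nu)\longrightarrow1.$$
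*In particular, $\beta$ is undetectable in $\mathcal G_\nu$ and in every larger class.*

**Proof.** See Appendix. ∎

**Remark 1.** The models used in the proof satisfy $\|T\|_{C^s}+\|V-1\|_{C^s}\to0$. The idea is as follows. For such models $X_{t-1}-\varepsilon_{t-1}$ is close to the current intercept. The score in the direction $\beta$ is therefore close to $\sum_t\varepsilon_tP(X_{t-1}-\varepsilon_{t-1})$, in which the segments no longer appear. We cancel this score with rough perturbations of the dynamics. Two of them share $p-1$ lags and link the equations at times $t-1$ and $t$. The other $m-1$ involve all $p$ lags and raise the degree in $\varepsilon_{t-1}$. These two groups give the two terms of (2).

### 3.2 Tests attaining the bound

Let $N=\lfloor n/(8A)\rfloor$. In segment $i$, choose three blocks $I_i,I_i',I_i''$ of $N$ consecutive indices, each preceded by $N$ unused indices of that segment. Let $K$ be the inverse Fourier transform of the indicator of
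$$\Omega=\{(\xi_1,\xi')\in\mathbb R\times\mathbb R^d:\ (1+|\xi_1|)^{3/2}(1+|\xi'|)^d\le n\}.$$
We also write $K$ for convolution with this kernel, which is an orthogonal projection of $L^2(\mathbb R^p)$.

For a bounded function $w$ of a fixed number of lags, put $w_{(t)}=w(X_{t-1},X_{t-2},\dots)$ and
$$U_{i,i'}(w)=\frac1{N^2}\sum_{t\in I_i}\sum_{t'\in I'_{i'}}w_{(t)}K(Z_{t-1}-Z_{t'-1})\{(X_t-\gamma_{0i})-(X_{t'}-\gamma_{0i'})\}.$$

#### 3.2.1 The noise density is unknown

Here we use $U_{i,i'}(1)$ for a suitable pair of segments.

**Theorem 2.** *A non-constant $\beta$ is detectable in $\mathcal M$ in each of the following cases:*

*(i) $s\ge(p-1)/4$;*

*(ii) $\deg\beta=\infty$ and $s>0$.*

**Proof.** See Appendix. ∎

#### 3.2.2 The noise is Gaussian

Let $1\le j=\deg\beta<\infty$. By the definition of the degree, there are numbers $\sigma_i$ with
$$\sum_i\sigma_i\gamma_{0i}^l=0\quad(0\le l<j),\qquad\sum_i\sigma_i\beta_i=1. \tag{3}$$
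We use the statistic
$$\mathcal T_n=\sum_i\sigma_i\,U_{i,1}(w_i)/\bar w_i,$$
where $\bar w_i$ is the average of $w_i$ over $I_i$. The weights $w_i$ estimate inverse products of transition densities. They are defined in Section 5.4.

**Theorem 3.** *Let $\nu\in\{1,2\}$, $1\le j=\deg\beta<\infty$ and $m=\lceil j/\nu\rceil$. If $s>s_m$, then $\beta$ is detectable in $\mathcal G_\nu$.*

**Proof.** See Appendix. ∎

**Corollary 1.** *The following statements hold in each of $\mathcal G_1$, $\mathcal G_2$ and $\mathcal M$.*

*(i) If $\gamma_0$ is non-constant, all non-constant $\beta$ are detectable if and only if $s\ge(p-1)/4$.*

*(ii) A vector $\beta$ is detectable for every $s>0$ if and only if $\deg\beta=\infty$.*

**Proof.** Sufficiency follows from Theorem 2 and necessity from Theorem 1. For (i), apply the latter to $\beta=\gamma_0$, which has degree one. ∎

## 4 Practical considerations

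### 4.1 An example

Take $p=5$, $\gamma_0=(0,1,2,3)$ and Gaussian noise. Theorems 1 and 3 give the following critical values of $s$.

| $\beta$ | degree | $V\equiv1$ | $V$ unknown |
|---|---|---|---|
| $(0,1,2,3)$ | 1 | $1$ | $1$ |
| $(0,1,4,9)$ | 2 | $5/7$ | $1$ |
| $(0,0,0,1)$ | 3 | $5/9$ | $5/7$ |

The last direction affects only the fourth segment. If only the last two segments were observed, its degree would be one and its critical value would be $1$. Unaffected segments at other known levels thus reduce the smoothness required.

### 4.2 Concluding remarks

Consider screening for weak changes after large ones have been found. A new weak change that splits a known regime into two parts with lengths of order $n$ is detectable for every $s>0$. A weak modification of the sizes of the known jumps is not. Hence the power guarantees of the parametric theory cannot be extended uniformly to all Hölder classes when $\gamma_0$ is non-constant.

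Our results are minimax statements, and the least favourable dynamics vary with $n$. The tests use the segments, $\gamma_0$, $\beta$, $s$ and $A$, and we make no claim about their efficiency or finite-sample behaviour. We leave open the boundary case $s=s_m$ for $m\ge2$, and the critical values in $\mathcal M$ for finite degrees larger than two.

## 5 Appendix: Proofs

### 5.1 Proof of Theorem 1

We construct a path of mixtures joining the two hypotheses and show that its length in $L^1$ tends to zero.

Let $P$ be the polynomial in the definition of $\deg\beta$. In this subsection $i$ indexes Hermite polynomials. For $1\le i\le j$, write
$$i=\nu(m_i-1)+o_i,\qquad m_i=\lceil i/\nu\rceil\le m,\qquad o_i\in\{1,\nu\}.$$
Let $\kappa\in(0,1/4)$ and $0<\delta\le n^{\kappa/8-1/2}$. Put
$$h_p=\lceil n^{(1+\kappa)/p}\rceil^{-1},\qquad h_d=\lceil n^{(1+\kappa)/d}\rceil^{-1},$$
$$a_0=n^{-\kappa}h_p^s,\qquad a_1=n^{-2\kappa}h_d^s,\qquad a_2=n^{-\kappa}h_d^s,\qquad\varrho_i=\frac{\delta}{a_0^{m_i-1}a_1a_2}.$$
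Since $s<s_m$, by (2) we can fix $\kappa$ so small that $\varrho_i\le n^{-\kappa}$ for all $i$ and all large $n$. We prove the theorem with $\eta=\kappa/8$.

**Step 1: the dynamics.** Take tensor products of translates of $\psi$, rescale them by $h_p$ and make them 1-periodic. This gives $h_p^{-p}$ functions $\Psi_b$ on $\mathbb R^p$ with $\sum_b\Psi_b^2=1$. In the same way we obtain $h_d^{-d}$ functions $\psi_c$ on $\mathbb R^d$ with $\sum_c\psi_c^2=1$. We call their supports *cells*. Modulo 1, these are cubes of side at most $2h_p$ or $2h_d$, with bounded overlap. There are $O(n^{1+\kappa})$ cells.

Put $\psi_c^\pm(z)=\psi_c(z^\pm)$, $\Psi_{b,0}=\Psi_b$ and, for $i\ge1$, $\Psi_{b,i}=\Psi_b/\sum_{b'}\Psi_{b'}^{m_i}$. The denominator is bounded below, and
$$\sum_b\Psi_b^{m_i-1}\Psi_{b,i}=1. \tag{4}$$

Define polynomials $B_i^0$ by
$$-P(x-y)=\sum_{i=0}^jB^0_i(x)H_i(y). \tag{5}$$
Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put $B_i(x)=B_i^0(x)\chi_0(x/\log n)$. As a function on $\mathbb R^p$, $B_i$ means $B_i(z_1)$.

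For real coefficients $\theta_{b,i}$ $(0\le i\le j)$ and $\xi_{c,i}$ $(1\le i\le j)$, set
$$\Theta_i=\sum_b\theta_{b,i}\Psi_{b,i},\qquad g_i^\pm=\sum_c\xi_{c,i}\psi_c^\pm.$$
Let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^2$. For $u\in[0,1]$, consider model (1) with $f=\phi$, $Z_0\sim\mathcal N(0,I_p)$, $\gamma=\gamma_0+u\delta\beta$ and $V^2=1+2W$, where
$$(T,W)=a_0\Theta_0\,\mathbf e_\nu+\sum_{i=1}^j\big(a_1\Theta_ig_i^+\,\mathbf e_{o_i}+a_2B_ig_i^-\,\mathbf e_1\big)+u\delta B_0\,\mathbf e_1. \tag{6}$$
If $\nu=1$, then $W=0$.

Let $\zeta$ be the product of the numbers $\chi_0(\vartheta/\log^2n)$ over all coefficients $\vartheta$. We use (6) only on the support of $\zeta$. There, since $h_d\le h_p$, we have for large $n$
$$\|T\|_{C^s}+\|V-1\|_{C^s}\le n^{-\kappa}(\log n)^C,\qquad\|T\|_\infty+\|V-1\|_\infty\le n^{-\kappa}. \tag{7}$$
So the model belongs to $\mathcal G_\nu$. Let $L$ denote its likelihood.

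**Step 2: the priors.** Let $\lambda$ be the probability density on $\mathbb R^{j+1}$ proportional to $\prod_{i=0}^j1/\cosh\theta_i$. Each derivative of $\lambda$ is bounded by a multiple of $\lambda$. Put
$$\mathcal D=\sum_{i=1}^j\varrho_i\,\partial_{\theta_i}\partial_{\theta_0}^{m_i-1},\qquad\lambda_u=\sum_{l=0}^J\frac{u^l}{l!}(\mathcal D^*)^l\lambda,$$
where $\mathcal D^*$ is the formal adjoint and $J=\lceil3/\kappa\rceil$. Then $\int\lambda_u=1$ and $\lambda_u/\lambda=1+O(n^{-\kappa})$, so $\lambda_u$ is a probability density. Moreover,
$$|\partial_u\lambda_u-\mathcal D^*\lambda_u|\le Cn^{-3}\lambda. \tag{8}$$

Let $\mathsf E_u$ denote integration over independent coefficients, with $\xi_{c,i}\sim\mathcal N(0,1)$ and $(\theta_{b,0},\dots,\theta_{b,j})\sim\lambda_u$. The event $\{\zeta\ne1\}$ has probability at most $Cn^2e^{-\log^2n}$. Hence $\bar L_u=\mathsf E_u[\zeta L]$ has mass $1-o(1)$, and
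$$\mathcal R_n(\delta,\mathcal G_\nu)\ge\int\bar L_1-\|\bar L_1-\bar L_0\|_1\ge1-o(1)-\sup_u\|\partial_u\bar L_u\|_1. \tag{9}$$

**Step 3: the derivative of the mixture.** Let $D_1[F]$ and $D_2[F]$ denote differentiation with respect to $T$ and $W$ in the direction of a function $F$. For a Gaussian density with mean $\mu$ and variance $1+2W$, we have $\partial_W=\partial_\mu^2$. Write $V_t=V(Z_{t-1})$ and regard $\varepsilon_t$ as the standardized residual in (1). The product rule gives
$$D_{l_1}[F_1]\cdots D_{l_q}[F_q]L=L\sum_{t_1,\dots,t_q=1}^n\ \prod_{a=1}^qF_a(Z_{t_a-1})\prod_{t=1}^n\frac{H_{l(t)}(\varepsilon_t)}{V_t^{l(t)}}, \tag{10}$$
where $l(t)=\sum_{a:\,t_a=t}l_a$.

In particular, on the support of $\zeta$, derivatives of $L$ of bounded order have $L^1$ norms bounded by a power of $n$. In the integrations by parts below, all terms in which a derivative falls on $\zeta$ therefore contribute $o(1)$ in $L^1$ in total.

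Let $\mathcal D_b$ be $\mathcal D$ acting on $(\theta_{b,i})_i$. By (8) and integration by parts,
$$\partial_u\bar L_u=\mathsf E_u\Big[\zeta\Big(\partial_uL+\sum_b\mathcal D_bL\Big)\Big]+o(1)\quad\text{in }L^1.$$
Since (6) is affine in the $\theta$'s,
$$\mathcal D_bL=\frac\delta{a_2}\sum_{i=1}^j\sum_c\xi_{c,i}\,D_\nu[\Psi_b]^{m_i-1}D_{o_i}[\Psi_{b,i}\psi_c^+]L.$$
Gaussian integration by parts replaces the factor $\xi_{c,i}$ by
$$\partial_{\xi_{c,i}}=a_2\big(D_1[B_i\psi_c^-]+n^{-\kappa}D_{o_i}[\Theta_i\psi_c^+]\big).$$
Thus $\partial_u\bar L_u=\delta\,\mathsf E_u[\zeta LQ]+o(1)$, uniformly in $u$ and $\delta$, where
$$Q=\sum_t\frac{\varepsilon_t}{V_t}\{\beta^\top\omega(t)+B_0(X_{t-1})\}+\sum_{i=1}^j(Q_i+n^{-\kappa}Q_i'),$$
$$LQ_i=\sum_{b,c}D_\nu[\Psi_b]^{m_i-1}D_{o_i}[\Psi_{b,i}\psi_c^+]\,D_1[B_i\psi_c^-]L,$$
$$LQ_i'=\sum_{b,c}D_\nu[\Psi_b]^{m_i-1}D_{o_i}[\Psi_{b,i}\psi_c^+]\,D_{o_i}[\Theta_i\psi_c^+]L.$$
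We shall prove that, for every $u$ and all coefficients in the support of $\zeta$, under the corresponding model,
$$\mathbb EQ^2\le Cn^{1-\kappa/2}. \tag{11}$$
This gives $\|\partial_u\bar L_u\|_1\le Cn^{-\kappa/8}+o(1)$, and the theorem then follows from (9).

Expand $Q_i$ and $Q_i'$ by (10). Call a term *diagonal* if $t_1=\dots=t_{m_i}$ and its last index $t_{m_i+1}$ equals $t_1+1$ in the case of $Q_i$, or $t_1$ in the case of $Q_i'$.

**Step 4: the non-diagonal terms.** Say that a cell is visited at time $t$ if it contains $Z_t$ or $Z_t^+$, according to its dimension. We have $Z_t^-=Z_{t-1}^+$, which also defines $Z_{-1}^+$. A non-diagonal term therefore vanishes unless one of its two cells is visited at two distinct times.

Given the past, each $X_t$ modulo 1 has a density bounded by $C$. If a $p$-dimensional cell is visited at times $t'<t$, then each of $X_{t-p+1},\dots,X_t$ is within $2h_p$, modulo 1, of the observation made $t-t'$ steps earlier. By successive conditioning, this has probability at most $Ch_p^p\le Cn^{-1-\kappa}$, even if the two windows overlap. The same holds in dimension $d$. So the number $\mathcal N$ of pairs of distinct times that visit a common cell satisfies
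$$\mathbb E\mathcal N\le Cn^{1-\kappa}.$$

Among any $pl$ visits to a cell, there are $l$ with disjoint windows. The probability that some cell has $pl$ visits is therefore at most $C_ln^{2-\kappa l}$. Let $\mathcal E$ be the event that every cell has fewer than $pl$ visits and $\max_t|\varepsilon_t|\le\log n$. By choosing the constant $l$, we can make $\mathbb P(\mathcal E^c)$ smaller than any prescribed power of $n$.

Let $M_t$ be the sum of the non-diagonal terms whose largest time index is $t$. Each such term is a Hermite polynomial of positive degree in $\varepsilon_t$, multiplied by a function of the past. Hence the $M_t$ are martingale differences.

On $\mathcal E$, each time index occurs in a bounded number of non-zero terms, and each term is at most $(\log n)^C$ in absolute value. There are at most $C\mathcal N$ non-zero non-diagonal terms. So $\sum_tM_t^2\le(\log n)^C\mathcal N$ on $\mathcal E$. Also, $\mathbb EM_t^4$ is bounded by a power of $n$ that does not depend on $l$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes $o(1)$ for $l$ large. Consequently,
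$$\mathbb E\Big(\sum_tM_t\Big)^2=\mathbb E\sum_tM_t^2\le Cn^{1-\kappa/2}.$$

**Step 5: the diagonal terms.** By (4), $\sum_c\psi_c^2=1$ and $\nu(m_i-1)+o_i=i$, the rest of $Q$ equals
$$\sum_{t=1}^n\frac{\varepsilon_t}{V_t}S_t+n^{-\kappa}\sum_{i=1}^j\sum_{t=1}^n\Theta_i(Z_{t-1})\frac{H_{i+o_i}(\varepsilon_t)}{V_t^{i+o_i}}, \tag{12}$$
where $S_1=\beta_1+B_0(X_0)$ and, for $t\ge2$,
$$S_t=\beta^\top\omega(t)+\sum_{i=0}^jB_i(X_{t-1})V_{t-1}^{-i}H_i(\varepsilon_{t-1}).$$
Both parts of (12) are martingales. The second has variance at most $Cn^{1-2\kappa}\log^4n$.

By (7) and the Gaussian tails of $X_{t-1}$, replacing $V_{t-1}$ by 1 and $B_i$ by $B_i^0$ changes $S_t$ by $O(n^{-\kappa})$ in $L^2$. By (5), the result is
$$P(\gamma_0^\top\omega(t))-P(X_{t-1}-\varepsilon_{t-1}).$$
Again by (7), $X_{t-1}-\varepsilon_{t-1}=\gamma_0^\top\omega(t-1)+O(n^{-\kappa})$ in every $L^q$, $q<\infty$. Thus $\mathbb ES_t^2\le Cn^{-2\kappa}$, except at the first index of each segment, where $\mathbb ES_t^2\le C$. The first part of (12) therefore has variance at most $Cn^{1-2\kappa}$. This proves (11). ∎

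### 5.2 Auxiliary lemmas

Lowering $s$ and increasing $A$ enlarges the classes. For Theorems 2 and 3 we may therefore assume $s\le d/4$, and we do so from now on. The case $m=1$ of Theorem 3 is contained in Theorem 2.

Let $\partial_1$ denote the derivative in the first coordinate. For functions on $\mathbb R^p$, define
$$[u]^2=\sum_{l\in\mathbb Z^p}\|u\|^2_{C^s(l+[-1,1]^p)},\qquad[u]_*=[u]+[\partial_1u].$$
Note that $\|u\|_2\le[u]$ and $[Tu]\le C[u]$. Let $q_\tau(x|z)$ be the transition density of (1) with constant intercept $\tau$, where $\tau$ ranges over a fixed compact interval.

**Lemma 1.** *In $\mathcal M$, the chain $(Z_t)$ with intercept $\tau$ has a stationary density $\pi_\tau$. From any starting point, its law after $t$ steps is within $Ce^{-ct}$ of $\pi_\tau$ in total variation. Moreover,*
$$\pi_\tau\le C,\qquad\pi_\tau\ge c\ \text{ on }[-3,3]^p,\qquad[\pi_\tau]_*\le C,\qquad\|\pi_\tau-\pi_{\tau'}\|_2\le C|\tau-\tau'|.$$
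*Under stationarity, the average of $N$ successive values of a function $F$ of a fixed number of consecutive observations has variance at most $C\,\mathbb EF^2/N$.*

**Proof.** With $(z,z')=(x_1,\dots,x_{2p})$, the $p$-step transition density is
$$q_\tau^{(p)}(z|z')=\prod_{a=1}^pq_\tau(x_a|x_{a+1},\dots,x_{a+p}).$$
It is at least $c$ for $z\in[-3,3]^p$ and all $z'$. This Doeblin condition gives the existence of $\pi_\tau$, its lower bound, and a contraction by a factor $1-c$ in total variation every $p$ steps. The stationary chain is thus geometrically $\varphi$-mixing. The variance bound follows from the inequality $|\mathrm{Cov}(F,F')|\le2\varphi^{1/2}\|F\|_{L^2}\|F'\|_{L^2}$ of Ibragimov (1962), where $\varphi$ is the mixing coefficient between the $\sigma$-fields of $F$ and $F'$.

By $(A_3)$, the derivatives of order at most $r+1$ of $(x,\mu,v)\mapsto v^{-1}f((x-\mu)/v)$ are bounded by $C/(1+|x|)$, for $(\mu,v)$ in a compact subset of $\mathbb R\times(0,\infty)$. In $q_\tau^{(p)}$, the variable $x_1$ is never an argument of $T$ or $V$. Hence both $q_\tau^{(p)}(\cdot|z')$ and $\partial_1q_\tau^{(p)}(\cdot|z')$ have $C^s$ norm at most $C\prod_a(1+|l_a|)^{-1}$ on $l+[-1,1]^p$. Integration against $\pi_\tau(z')$ gives $\pi_\tau\le C$ and $[\pi_\tau]_*\le C$.

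Finally, $q^{(p)}_\tau(\cdot|z')$ is Lipschitz in $\tau$ in both $L^1$ and $L^2$, uniformly in $z'$. The contraction gives $\|\pi_\tau-\pi_{\tau'}\|_1\le C|\tau-\tau'|$. One more application of the $p$-step kernel gives the bound in $L^2$. ∎

**Lemma 2.** *We have $\|K\|_2^2\le Cn$ and*
$$\|u-Ku\|_2\le Cn^{-s/(p+1)}[u],\qquad|\langle u-Ku,v\rangle|\le Cn^{-2s/d}[u][v]_*.$$

**Proof.** The volume of $\Omega$ is at most $Cn\int(1+|\xi_1|)^{-3/2}d\xi_1$. This gives the first bound.

For small $y$, the $r$th difference of $u$ with step $y$ has $L^2$ norm at most $C|y|^s[u]$. Apply Plancherel's identity and average over $|y|\le1/\rho$. For large $\rho$ this yields
$$\|\hat u\,1_{\{1+|\xi|>\rho\}}\|_2\le C\rho^{-s}[u]. \tag{13}$$
For the remaining $\rho>0$, (13) is trivial. Outside $\Omega$ we have $(1+|\xi|)^{p+1}>n$, so the second bound follows.

For the third, split $\Omega^c$ into the sets where $2^l\le1+|\xi_1|<2^{l+1}$, $l\ge0$. On such a set,
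$$1+|\xi|>(n2^{-3(l+1)/2})^{1/d},\qquad|\hat v|\le2^{-l}\big(|\hat v|+|\widehat{\partial_1v}|\big).$$
By (13), the integral of $|\hat u\hat v|$ over it is at most $Cn^{-2s/d}2^{-l(1-3s/d)}[u][v]_*$. These bounds are summable because $3s/d\le3/4$. ∎

In what follows, $\gamma=\gamma_0+\delta\beta$ with $\delta\in\{0,M/\sqrt n\}$. By Lemma 1, the blocks of Section 3.2, together with their lagged values, are within $Ce^{-cn}$ in total variation of independent stationary stretches. We treat them as such.

For a reference segment $i'$, put
$$\pi'=\pi_{\gamma_{i'}},\qquad G=T\cdot K\pi'-K(T\pi').$$
Since $K$ is self-adjoint,
$$\langle G,v\rangle=\langle(I-K)(T\pi'),v\rangle-\langle(I-K)(Tv),\pi'\rangle.$$
Lemmas 1 and 2 therefore give
$$\langle G,\pi'\rangle=0,\qquad\|G\|_2\le Cn^{-s/(p+1)},\qquad|\langle G,v\rangle|\le Cn^{-2s/d}[v]_*. \tag{14}$$

**Lemma 3.** *Let $w$ be non-random with $|w|\le C$, and put $v(z)=\pi_{\gamma_i}(z)\,\mathbb E[w_{(t)}|Z_{t-1}=z]$ for $t\in I_i$. Then*
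$$\mathbb EU_{i,i'}(w)=\langle G+\delta(\beta_i-\beta_{i'})K\pi',v\rangle,\qquad\mathrm{Var}\,U_{i,i'}(w)\le C/n.$$

**Proof.** The mean follows from (1). For the variance, we use the two-sample Hoeffding decomposition. The conditional expectations of a summand given the first and the second sample are, respectively,
$$w_{(t)}\{(X_t-\gamma_{0i}-\delta\beta_{i'})K\pi'(Z_{t-1})-K(T\pi')(Z_{t-1})\},$$
$$K((T+\delta\beta_i)v)(Z_{t'-1})-(X_{t'}-\gamma_{0i'})Kv(Z_{t'-1}).$$
They have bounded second moments, because the stationary densities are bounded and $K$ is a contraction of $L^2$. By Lemma 1, the two linear parts have variance $O(1/n)$.

A summand has second moment at most $C\|K\|_2^2\le Cn$. Apply the variance bound of Lemma 1 to the degenerate part in one sample, conditionally on the other, and then in the other sample. This bounds its variance by $Cn/N^2$. ∎

To prove detectability, it is enough to find a statistic equal to
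$$c_n\delta+O_P(n^{-1/2}),\qquad c_n\ge c_0>0, \tag{15}$$
uniformly over the class, with $c_0$ and the bounds in $O_P$ independent of $M$ for large $n$. We then reject when it exceeds $c_0M/(2\sqrt n)$.

### 5.3 Proof of Theorem 2

Choose $i,i'$ with $\beta_i>\beta_{i'}$, and in case (ii) with $\gamma_{0i}=\gamma_{0i'}$. By Lemmas 1 and 2, $\langle K\pi',\pi_{\gamma_i}\rangle\ge c$ for large $n$.

In case (i) we have $s=d/4$, and (14) gives $|\langle G,\pi_{\gamma_i}\rangle|\le Cn^{-1/2}$. In case (ii), (14) and Lemma 1 give
$$|\langle G,\pi_{\gamma_i}\rangle|=|\langle G,\pi_{\gamma_i}-\pi'\rangle|\le C\delta\|G\|_2=o(n^{-1/2}).$$
In both cases, Lemma 3 shows that $U_{i,i'}(1)$ satisfies (15). ∎

### 5.4 Proof of Theorem 3

We may assume that $m\ge2$ and $s_m<s\le d/4$. Take $i'=1$. Fix $0<\kappa<s/(p+1)$ so small that, with $h=n^{-(1-2\kappa)/p}$ and $\epsilon=h^s$,
$$n^{-2s/d}\epsilon^{m-1}=o(n^{-1/2}). \tag{16}$$
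This is possible by (2). Note that $\delta=o(\epsilon)$.

**Step 1: a preliminary estimator.** In the first segment, put
$$Y_t=\big(X_t-\gamma_{01},(X_t-\gamma_{01})^2\big),\qquad\mu(z)=\mathbb E[Y_t|Z_{t-1}=z].$$
Then $\mu=(T,T^2+V^2)+O(\delta)$ in $C^s$. Keep every $\lceil\log^2n\rceil$th pair $(Z_{t-1},Y_t)$ of the block $I_1''$. By Lemma 1, up to $o(1)$ in total variation, these pairs are the beginning of an infinite iid sequence.

Around each node of $h\mathbb Z^p\cap[-2,2]^p$, place a cube of side $c_1h$, where $c_1<1$ is a small constant. The subsequences falling in the different cubes are independent iid sequences. Call the collection of the $l$th pairs in all the cubes the $l$th *round*.

Put $n'=\lceil n^\kappa\rceil$ and $J=\lceil2/\kappa\rceil$. The expected number of available pairs in each cube is at least $cn^{2\kappa}/\log^2n$. By Chernoff's inequality and a union bound, $Jn'$ rounds are available with probability tending to one. So we may work with the infinite sequence.

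For one round and a node $g$, interpolate the $r^p$ pairs attached to $g+h\{0,\dots,r-1\}^p$ by a polynomial of degree less than $r$ in each variable. For $c_1$ small, the Lagrange basis in the variable $(z-g)/h$ exists and has bounded coefficients, by continuity from the exact grid. Glue these polynomials with the partition of unity $\prod_a\psi^2((z_a-g_a)/h)$. This gives a random function $\tilde\mu$ on $[-1,1]^p$. Its values have bounded moments of every order, and $\tilde\mu(z)$ uses only the cubes within $Ch$ of $z$.

Put $\mu_h=\mathbb E\tilde\mu$. Given the design points, the mean of the interpolant at $g$ differs from the Taylor polynomial of degree $r-1$ of $\mu$ at $g$ by a polynomial in $(z-g)/h$ with coefficients $O(h^s)$. Hence $y\mapsto h^{-s}(\mu_h-\mu)(hy)$ is bounded in $C^s$. On $[-1,1]^p$ we therefore have
$$\|\mu_h-(T,T^2+V^2)\|_\infty\le C\epsilon,\qquad\|\mu_h\|_{C^s}\le C. \tag{17}$$
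For $1\le l\le J$, let $\hat\mu_l$ be the average of $\tilde\mu$ over the first $ln'$ rounds.

**Step 2: the weights.** Let $\ell=mp$. Write $x=(x_1,\dots,x_{\ell+p})$ for the lags $(X_{t-1},\dots,X_{t-\ell-p})$, and put $\mathbf z_a=(x_{a+1},\dots,x_{a+p})$ for $0\le a\le\ell$. In segment $i$, the stationary density of $x$ is
$$\varpi_i(x)=\pi_{\gamma_i}(\mathbf z_\ell)\prod_{a=1}^\ell q_{\gamma_i}(x_a|\mathbf z_a).$$

Let $q^h_\tau(\cdot|z)$ be the Gaussian density with mean $\tau+\mu_{h,1}(z)$ and with variance 1 if $\nu=1$, or $\mu_{h,2}(z)-\mu_{h,1}^2(z)$ if $\nu=2$. Fix a smooth probability density $\chi$ supported in $(-1,1)$, and put $\chi_p=\chi^{\otimes p}$. The ideal weight is
$$w_i^\circ(x)=\frac{\prod_{a=1}^{\ell+p}\chi(x_a)}{\prod_{a=1}^\ell q^h_{\gamma_{0i}}(x_a|\mathbf z_a)}=F_i\big(x;\mu_h(\mathbf z_1),\dots,\mu_h(\mathbf z_\ell)\big),$$
where $F_i$ is a known function. By $(A_2)$ and (17), we can apply a smooth cut-off in the last $\ell$ arguments, without changing $w_i^\circ$, so that $F_i$ and each of its derivatives is bounded.

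Choose $b_1,\dots,b_J$ with $\sum_lb_l=1$ and $\sum_lb_ll^{-a}=0$ for $1\le a<J$. Define
$$w_i(x)=\sum_{l=1}^Jb_lF_i\big(x;\hat\mu_l(\mathbf z_1),\dots,\hat\mu_l(\mathbf z_\ell)\big).$$
This weight is bounded, is supported in $[-1,1]^{\ell+p}$, and is independent of the blocks $I_i$ and $I_1'$.

Expand $F_i$ to order $J$ around the values of $\mu_h$. The function $\hat\mu_l$ is an average of $l$ iid copies of $\hat\mu_1$. Its joint central moments of orders $2,\dots,J$ are therefore polynomials in $1/l$ of degree less than $J$, with no constant term. The $b_l$ cancel them. The expected remainder is $O((n')^{-(J+1)/2})$, so
$$\sup_x|\mathbb Ew_i(x)-w_i^\circ(x)|\le C/n. \tag{18}$$

The variables $w_i(x)$ and $w_i(x')$ are independent unless $|\mathbf z_a-\mathbf z'_{a'}|\le Ch$ for some $a,a'$. For fixed $x$, the set of such $x'$ in $[-1,1]^{\ell+p}$ has measure $O(h^p)$. Using $2|\Gamma(\mathbf z_0)\Gamma(\mathbf z_0')|\le\Gamma^2(\mathbf z_0)+\Gamma^2(\mathbf z_0')$, we obtain, for every non-random $\Gamma\in L^2(\mathbb R^p)$,
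$$\mathrm{Var}\int\Gamma(\mathbf z_0)w_i(x)\varpi_i(x)\,dx\le Cn^{2\kappa-1}\|\Gamma\|_2^2. \tag{19}$$

**Step 3: expansion of the statistic.** Since both densities are Gaussian,
$$\log\frac{q_\tau(y|z)}{q_\tau^h(y|z)}=\sum_{l=0}^\nu e_l(z)(y-\tau)^l,$$
where the $e_l$ do not depend on $\tau$. By (17), $\|e_l\|_\infty\le C\epsilon$ and $\|e_l\|_{C^s}\le C$ on $[-1,1]^p$. Put
$$\Lambda_\tau(x)=\sum_{a=1}^\ell\sum_{l=0}^\nu e_l(\mathbf z_a)(x_a-\tau)^l.$$
For a bounded positive function $g$, let $v_{\tau,g}$ be the marginal density of $\mathbf z_0$ under the probability density proportional to
$$g(\mathbf z_\ell)\,e^{\Lambda_\tau(x)}\prod_{a=1}^{\ell+p}\chi(x_a).$$
For $\tau=\gamma_{0i}$ and $g=\pi_{\gamma_i}$, denote this marginal by $v_i$ and the normalizing constant by $d_i$. Then $c\le d_i\le C$ and $v_i=\chi_p(1+O(\epsilon))$. The $\mathbf z_0$-marginal of $w_i^\circ\varpi_i$ is $d_iv_i(1+O(\delta))$.

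Put $\Gamma_i=G+\delta(\beta_i-\beta_1)K\pi'$. By (14), $\|\Gamma_i\|_2=O(n^{-s/(p+1)})=o(n^{-\kappa})$. Apply Lemmas 1 and 3 conditionally on $w_i$. Then apply (18) and (19), with $\Gamma=\Gamma_i$ and with $\Gamma$ the indicator of $[-1,1]^p$. This gives
$$U_{i,1}(w_i)=d_i\langle\Gamma_i,v_i\rangle+O_P(n^{-1/2}),\qquad\bar w_i=d_i+O_P(n^{\kappa-1/2}).$$
Their ratio is $\langle\Gamma_i,v_i\rangle+O_P(n^{-1/2})$. By (3) and Lemma 2,
$$\mathcal T_n=\delta\{\langle\pi',\chi_p\rangle+o(1)\}+\Big\langle G,\sum_i\sigma_iv_i\Big\rangle+O_P(n^{-1/2}),$$
and $\langle\pi',\chi_p\rangle\ge c$. In view of (14) and (16), the form (15) will follow from
$$\Big[\sum_i\sigma_iv_i\Big]_*\le C\epsilon^{m-1}. \tag{20}$$

**Step 4: removing the stationary densities.** Group the terms of $\Lambda_\tau$ into $m$ blocks of $p$. Then
$$e^{\Lambda_\tau(x)}=\prod_{l=1}^mE(\mathbf z_{(l-1)p},\mathbf z_{lp})$$
for a function $E=1+O(\epsilon)$. The variable $x_1$ is not an argument of any $e_l(\mathbf z_a)$ with $a\ge1$. So $[\chi_pE(\cdot,z')]_*\le C$, uniformly in $z'\in[-1,1]^p$.

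For a probability density $g$ with respect to $\chi_p(z)dz$, let $\Phi g$ be the density with respect to this measure that is proportional to $\int E(\cdot,z')g(z')\chi_p(z')dz'$. For two such densities $g,g'$,
$$\int E(\cdot,z')(g-g')(z')\chi_p(z')dz'=\int\{E(\cdot,z')-1\}(g-g')(z')\chi_p(z')dz'.$$
The normalizing constants are $1+O(\epsilon)$. It follows that
$$\|\Phi g-\Phi g'\|_{L^1(\chi_p)}\le C\epsilon\|g-g'\|_{L^1(\chi_p)},\qquad[\chi_p(\Phi g-\Phi g')]_*\le C\|g-g'\|_{L^1(\chi_p)}.$$
After normalizing $g$, we have $v_{\tau,g}=\chi_p\Phi^mg$. Using the first inequality $m-1$ times and the second once, we get
$$[v_i-v_{\gamma_{0i},1}]_*\le C\epsilon^{m-1}. \tag{21}$$

**Step 5: dependence on the intercept.** The function $\Lambda_\tau$ is a polynomial of degree at most $\nu$ in $\tau$. Hence, for $l\ge1$, $\partial_\tau^le^{\Lambda_\tau}$ is $e^{\Lambda_\tau}$ times a sum of products of at least $\lceil l/\nu\rceil$ factors of the form $\partial_\tau\Lambda_\tau$ or $\partial_\tau^2\Lambda_\tau$. Each factor, as well as its derivative in $x_1$, has supremum norm $O(\epsilon)$ and $C^s$ norm $O(1)$.

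On a cube we have the product inequality (Hörmander, 1976, Appendix A)
$$\|uv\|_{C^s}\le C\big(\|u\|_\infty\|v\|_{C^s}+\|u\|_{C^s}\|v\|_\infty\big).$$
So, for $0\le l\le j$, on $[-1,1]^{\ell+p}$,
$$\|\partial_\tau^le^{\Lambda_\tau}\|_\infty\le C\epsilon^{\lceil l/\nu\rceil},\qquad\|\partial_\tau^le^{\Lambda_\tau}\|_{C^s}+\|\partial_1\partial_\tau^le^{\Lambda_\tau}\|_{C^s}\le C\epsilon^{\lceil l/\nu\rceil-1}.$$
The map $l\mapsto\lceil l/\nu\rceil$ is subadditive. By the first bound, the $l$th derivative of the reciprocal of the normalizing constant of $v_{\tau,1}$ is thus $O(\epsilon^{\lceil l/\nu\rceil})$. The second bound and Leibniz's rule then give
$$[\partial_\tau^jv_{\tau,1}]_*\le C\epsilon^{\lceil j/\nu\rceil-1}=C\epsilon^{m-1}.$$
By (3), the $\sigma_i$ annihilate polynomials of degree less than $j$. Taylor's formula in $\tau$ therefore gives $[\sum_i\sigma_iv_{\gamma_{0i},1}]_*\le C\epsilon^{m-1}$. Together with (21), this proves (20) and the theorem. ∎
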